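# The Exact Limit of Barrier and Gradient Methods for Box-Constrained Quadratic Programs with a Rotationally Invariant Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a random quadratic program with box constraints can be solved by methods that use the Hessian only through matrix–vector products. These include the barrier function method of Dang and Xu with any cooling schedule. We assume that the Hessian is rotationally invariant and bounded, with an arbitrary limiting spectrum and no outlier below it. The bounds and linear coefficients are bounded, i.i.d. across coordinates, and independent of the Hessian. We give a variational formula for a constant $V$ with two properties, each holding with probability tending to one as the dimension $n$ grows. A barrier iteration reaches the value $-(V-\varepsilon)n$ with a number of products independent of $n$, which is $O(\varepsilon^{-3/2}\ln(1/\varepsilon))$ for Gaussian Wigner and Wishart matrices. No method with at most $\delta n$ products reaches $-(V+\varepsilon)n$, whatever else it computes, where $\delta>0$ does not depend on $n$. For a family of concave problems, $-Vn$ exceeds the global minimum by an amount proportional to $n$.

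**Key words:** Nonconvex Quadratic Programming, Box Constraints, Barrier Function, Algorithmic Threshold, Oracle Complexity, Random Matrices

## 1. Introduction

Minimizing a nonconvex quadratic function over a box is NP-hard (Murty and Kabadi, 1987), and large instances are usually treated by heuristics. Dang and Xu (2000) add an entropy barrier to the objective and follow a minimum point while the barrier parameter is lowered. Each iteration needs one product with the Hessian and one separable convex minimization. In their experiments, mostly on random instances, slow cooling always produced a global or nearly global minimum point. They left open whether this can be proved. Behind their question is a broader one: what is the best value that any method of this kind can reach on a large random instance?

Much is known for Gaussian Wigner matrices, where the problem is the Sherrington–Kirkpatrick model. Building on Subag (2021), Montanari (2019) gave a message passing method that is nearly optimal under a hypothesis since proved by Lopatto (2026); see also Chen (2026). El Alaoui et al. (2021) and Sellke (2021) extended it to Gaussian polynomials and to linear terms. Huang and Sellke (2025) showed that, for even Gaussian polynomials, no Lipschitz algorithm does better. Jekel et al. (2024) gave a Hessian-based method, and Herman et al. (2026) a fully polynomial approximation algorithm. Montanari and Zhou (2024) studied related problems with rectangular Gaussian data.

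These analyses rely on independent entries. For general rotationally invariant matrices, message passing has been developed by Rangan et al. (2019) and Fan (2022), and a recent preprint (OpenAI, 2026) gives the optimal value on the cube without a linear term. To our knowledge, the best value that an iterative method can reach has not been identified for such matrices. Lower bounds on the number of products are known for eigenvalue problems and linear systems (Simchowitz et al., 2018; Braverman et al., 2020).

In this paper we identify that value under assumptions (A1) and (A2) below. They ask for a rotationally invariant Hessian with no outlier below its limiting spectrum, and for bounded i.i.d. bounds and linear coefficients independent of it. We construct a constant $V$ and prove the following.

* A barrier iteration with $O(1/\varepsilon)$ stages reaches $-(V-\varepsilon)n$. Each stage applies one polynomial of the Hessian, of degree independent of $n$, and solves one separable convex problem (Theorem 2).
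* No method with $\delta n$ products reaches $-(V+\varepsilon)n$, if $\delta$ is small enough. No continuity, locality or efficiency is assumed of the method (Theorem 3).
* For certain random concave problems, all such methods miss the global minimum by a constant fraction (Theorem 4).

So a bounded number of products is, up to $\varepsilon n$, as good as any number that is $o(n)$.

Only products with the Hessian are counted. Our barrier terms are chosen once, from $\varepsilon$ and the distribution of the data, and we do not bound the cost of finding or evaluating them. Our iteration is not a descent method, and we do not claim that the entropy barrier attains $V$. The use of a martingale to describe the iterates comes from Montanari (2019) and El Alaoui et al. (2021). The dynamic program in Lemma 3 is a discrete form of the control representation of Auffinger and Chen (2015).

Section 2 defines $V$ and derives its properties. Section 3 presents the method, and Section 4 proves that it is optimal. Section 5 treats three examples, and Section 6 concludes.

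## 2. The Threshold

We consider

$$\min\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{subject to}\quad x\in B=\{x\mid l_i\le x_i\le u_i,\ i=1,\dots,n\}.\tag{2.1}$$

Put $A=-Q$. Throughout, $L>0$ is a constant and the following assumptions hold.

**(A1)** $A=ODO^\top$, where $O$ is a uniformly random orthogonal matrix and $D$ is diagonal and independent of $O$. Almost surely, $\|D\|\le L$ for large $n$, the empirical law of the diagonal entries of $D$ converges to a fixed law $\nu$, and the largest of them converges to $\lambda_+=\max\operatorname{supp}\nu$.

**(A2)** The triples $\theta_i=(l_i,u_i,c_i)$ are independent of $A$ and i.i.d. with a law $\pi$, under which $-1\le l<u\le1$ and $|c|\le L$.

We condition on $D$ and treat it as deterministic. A *method with $N$ products* knows $D$ and all the $\theta_i$, and may use random numbers. It chooses $N$ vectors $v$ one after another, receives $Av$ after each choice, and returns a point of $B$. The method of Dang and Xu with $N-1$ iterations is of this kind, since the product of $Q$ with the search direction supplies both the line search and the next gradient.

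We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. The first lemma is a standard conditioning argument (cf. Rangan et al., 2019).

LEMMA 1. *Let $K$ be a subspace determined by the history of a method and containing all its queries and answers so far. Given the history, the law of $A$ is invariant under $A\mapsto UAU^\top$ for every orthogonal $U$ that fixes $K$ pointwise.*

*Proof.* Suppose that the law of $A$ is invariant under a compact group, and that $y(A)$ is equivariant. Then the law of $A$ given $y(A)=y$ is invariant under the stabilizer of $y$. To see this, replace $A$ by $UAU^\top$ with $U$ independent and uniform in the group. Given $A$ and $Uy(A)=y$, the element $U$ is uniform on a coset of that stabilizer. Now use induction on the queries, with $y(A)=Av$ and the group that fixes $v$ and all earlier queries and answers. □

Let $\Lambda$ have law $\nu$ and mean $m$. For $w,s\ge0$ define

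$$G(w,s)=\sup\{\mathbb E[(\Lambda-m)\psi^2]\ \mid\ \psi=\psi(\Lambda),\ \mathbb E\psi^2=w,\ \operatorname{Var}\psi\le s\}.\tag{2.2}$$

The threshold will depend on $\nu$ only through $m$ and $G$.

LEMMA 2. *The function $G$ is nonnegative, homogeneous of degree one, superadditive, concave, and nondecreasing in each argument. It satisfies $G(w,s)\le2L\min\{w,\sqrt{ws}\}$. If $\sum_jw_j\le1$, then*

$$\Big|\sum_jG(w_j,s_j)-\sum_jG(w_j',s_j')\Big|\le2L\sum_j|w_j-w_j'|+2L\Big(\sum_j|s_j-s_j'|\Big)^{1/2}.\tag{2.3}$$

*Proof.* A constant $\psi$ gives $G\ge0$, and homogeneity is clear. For $\psi=(\psi_1^2+\psi_2^2)^{1/2}$, Jensen's inequality gives $\operatorname{Var}\psi\le\operatorname{Var}\psi_1+\operatorname{Var}\psi_2$. Hence $G$ is superadditive, and therefore concave and nondecreasing. If $\mathbb E\psi^2=1$, then

$$\mathbb E[(\Lambda-m)\psi^2]=\mathbb E[\Lambda(\psi^2-1)]\le L\|\psi-1\|_2\|\psi+1\|_2=2L\sqrt{\operatorname{Var}\psi},$$

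which gives the upper bound. Since $G$ is concave and vanishes on both axes,

$$G(w+h,s)-G(w,s)\le G(h,s)\le2Lh,\qquad G(w,s+h)-G(w,s)\le G(w,h)\le2L\sqrt{wh}.$$

Summation and the Cauchy–Schwarz inequality give (2.3). □

For $\lambda>\lambda_+$ let $S(\lambda)=\mathbb E(\lambda-\Lambda)^{-1}$. The Cauchy–Schwarz inequality gives $\mathbb E[(\lambda-\Lambda)\psi^2]\ge(\mathbb E\psi)^2/S(\lambda)$, and so

$$m+G(1,s)\le\lambda-\frac{1-s}{S(\lambda)},\qquad0\le s\le1.\tag{2.4}$$

Equality holds when $s$ is the variance of $(\lambda-\Lambda)^{-1}$, normalized to have second moment one.

We can now define the threshold. For $r>0$ put

$$G^*(r)=\sup_{w\ge0}\{G(w,1)-rw\}.$$

This function is finite, convex and nonincreasing. Take $k\ge1$, $r_1\ge\dots\ge r_k>0$ and $v_1,\dots,v_k\ge0$. Put $\gamma_j=r_j-r_{j+1}$, where $r_{k+1}=0$. For each $\theta=(l,u,c)$, and with $Z$ standard normal, define functions of one real variable by

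$$\begin{aligned}\Psi_k(h)&=\max_{l\le x\le u}\{(h-c)x+\tfrac12mx^2\},\\ \Psi_{j-1}(h)&=\mathbb E_Z\max_{|y|\le1}\{\Psi_j(h+v_jZ+\gamma_jy)-\tfrac12\gamma_jy^2\},\qquad j=k,\dots,1.\end{aligned}$$

Then set

$$U_k=\sup_{a\ge0}\ \inf_{r,v}\Big\{\mathbb E_\pi\Psi_0(0)+\sum_{j=1}^k\big(\tfrac12a^2G^*(r_j)-av_j\big)\Big\},\qquad V=\inf_{k\ge1}U_k.\tag{2.5}$$

The proofs use a second description of $V$. A *scheme of length $k$* consists of:

* a filtration $\mathcal F_0\subset\dots\subset\mathcal F_k$ and an $\mathcal F_0$-measurable triple $\theta=(l,u,c)$ with law $\pi$;
* standard normal variables $Z_1,\dots,Z_k$, where $Z_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;
* an $\mathcal F_k$-measurable variable $X$ with $l\le X\le u$.

For a scheme we write

$$M_j=\mathbb E[X\mid\mathcal F_j],\qquad q_j=\mathbb EM_j^2,\qquad a_j=\mathbb E[XZ_j],\qquad H=\mathbb E[\tfrac12mX^2-cX].$$

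Since $a_j=\mathbb E[(M_j-M_{j-1})Z_j]$, we have

$$a_j^2\le q_j-q_{j-1},\qquad\sum_ja_j^2\le1.\tag{2.6}$$

*Weights* are numbers $w_j\ge0$, with partial sums $W_j$ and $W_0=0$. The *value* of a weighted scheme is

$$H+\tfrac12\sum_jG(w_j,a_j^2).$$

Let $V_k$ be the supremum of the value over weighted schemes of length $k$ with $W_j\le q_{j-1}$ for all $j$. We use three operations on weighted schemes.

*Merging.* To merge consecutive steps, delete the intermediate $\sigma$-fields, add the weights, and use the normal variable $\sum a_jZ_j/(\sum a_j^2)^{1/2}$. If these $a_j$ all vanish, use any one of the $Z_j$. The new coefficient is $(\sum a_j^2)^{1/2}$. By superadditivity the value does not decrease.

*Splitting.* To split step $j$ in the proportion $t\in[0,1]$, take an independent standard normal $\tilde Z$ and put

$$Z'=\sqrt t\,Z_j+\sqrt{1-t}\,\tilde Z,\qquad Z''=\sqrt{1-t}\,Z_j-\sqrt t\,\tilde Z.$$

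Insert $\sigma(\mathcal F_{j-1},Z')$ into the filtration, and adjoin $\tilde Z$ to $\mathcal F_j,\dots,\mathcal F_k$. This divides $a_j^2$ in the ratio $t:(1-t)$, and we divide $w_j$ likewise. The old numbers $q_i$ and the value are unchanged.

*Trimming.* To trim by $\tau\ge0$, replace each $W_j$ by $\max\{W_j-\tau,0\}$. The weights decrease by at most $\tau$ in total, so the value decreases by at most $L\tau$.

LEMMA 3. *$U_k$ is the supremum of $H+\frac12\sum_jG(w_j,a^2)$ over weighted schemes of length $k$ and numbers $a$ such that $0\le a\le a_j$ and $W_j\le q_j$ for all $j$.*

*Proof.* Let $\mathcal C$ be the set of vectors $(H,q_1,\dots,q_k,a_1,\dots,a_k)$ that arise from schemes. It is bounded. It is convex, because two schemes can be mixed by an $\mathcal F_0$-measurable coin. We first show that

$$\mathbb E_\pi\Psi_0(0)=\sup_{\mathcal C}\Big\{H+\tfrac12\sum_j\gamma_jq_j+\sum_jv_ja_j\Big\}.\tag{2.7}$$

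The number $q_j/2$ is the maximum of $\mathbb E[Y_jX-Y_j^2/2]$ over $\mathcal F_j$-measurable $Y_j\in[-1,1]$. Put $h_j=\sum_{i\le j}(v_iZ_i+\gamma_iY_i)$. After maximizing over $X$, the right side of (2.7) becomes the supremum of $\mathbb E[\Psi_k(h_k)-\frac12\sum_j\gamma_jY_j^2]$. Moreover,

$$\mathbb E[\Psi_j(h_j)-\tfrac12\gamma_jY_j^2\mid\mathcal F_{j-1}]\le\Psi_{j-1}(h_{j-1}),$$

with equality when $Y_j$ is a measurable maximizer in the recursion. This proves (2.7).

For fixed $a$, the expression in braces in (2.5) is therefore the maximum, over the closure $\bar{\mathcal C}$, of

$$H+\tfrac12\sum_j\big(\gamma_jq_j+a^2G^*(r_j)\big)+\sum_jv_j(a_j-a).$$

This is affine on the compact convex set $\bar{\mathcal C}$, and convex and continuous in $(r,v)$. By the minimax theorem (Sion, 1958), the infimum and the maximum may be exchanged. The infimum of the last sum over $v$ is zero if all $a_j\ge a$, and $-\infty$ otherwise.

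For the infimum over $r$, consider

$$F(q,a)=\max\Big\{\sum_jG(w_j,a^2)\ \Big|\ w_j\ge0,\ W_j\le q_j\text{ for all }j\Big\}.$$

It is concave in $q$. By trimming and (2.3), it is continuous on the closed set $q\ge0$, $a\ge0$. Hence there is no duality gap, and multipliers $\gamma_j\ge0$ give

$$F(q,a)=\inf_r\sum_j\big(\gamma_jq_j+a^2G^*(r_j)\big).$$

The restriction $r_k>0$ does not affect this infimum, since adding $\tau$ to every $r_j$ raises the dual function by at most $\tau q_k$.

Thus $U_k$ is the supremum of $H+\frac12F(q,a)$ over $\bar{\mathcal C}$ and $0\le a\le\min_ja_j$. Since $F$ is continuous and the signs of the $Z_j$ can be changed freely, $\bar{\mathcal C}$ may be replaced by $\mathcal C$. □

LEMMA 4. *A weighted scheme of any length has value at most $V$ if*

$$W_j\le q_{j-1}+a_j^2\quad\text{for all }j.\tag{2.8}$$

*Proof.* By (2.6), condition (2.8) implies $W_j\le q_j$ for all $j$. We check that splitting step $j$ preserves (2.8). For the first new step, the condition is a convex combination of $W_{j-1}\le q_{j-1}$ and (2.8). For the second, it holds because the inserted value of $q$ is at least $q_{j-1}+ta_j^2$.

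Fix $k$. Split steps until they can be divided into $k$ consecutive groups with equal sums of $a_j^2$, and merge each group. The resulting scheme has equal nonnegative coefficients and satisfies $W_j\le q_j$. Its value has not decreased, and by Lemma 3 it is at most $U_k$. □

THEOREM 1. *For every $k\ge1$,*

$$V-L/k\le V_k\le V\le U_k\le V+L/\sqrt k.$$

*Proof.* Lemma 4 gives $V_k\le V$. Take a weighted scheme and a number $a$ as in Lemma 3, and replace the weights by $(0,w_1,\dots,w_{k-1})$. The new weights are admissible for $V_k$. Since $a^2\le1/k$, the loss is at most $\frac12G(w_k,a^2)\le L/\sqrt k$. Hence

$$V\le U_k\le V_k+L/\sqrt k\le V+L/\sqrt k.\tag{2.9}$$

Now take a weighted scheme admissible for $V_N$. Group its steps greedily, so that a group starting at $i$ ends at the last $j$ with $W_j-W_i\le1/k$. The values of $W$ at successive starting indices differ by more than $1/k$, so there are at most $k$ groups. Each group satisfies $W_j\le q_{i-1}+1/k$. Merge each group, trim by $1/k$, and append steps of weight zero if necessary. The result is admissible for $V_k$, so $V_N\le V_k+L/k$. By (2.9), $V_N\to V$ as $N\to\infty$. □

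Thus each finite-dimensional problem in (2.5) bounds $V$ from above with a known error, and schemes of length $O(L/\varepsilon)$ come within $\varepsilon$ of $V$.

## 3. The Method

We turn a weighted scheme into an iteration. The functions $\psi$ in (2.2) will be applied to $A$, so we first replace them by polynomials. We use the classical properties of Gauss quadrature and the Chebyshev bound for conjugate gradients (Golub and Meurant, 2010). Write $p(\eta)=\nu([\lambda_+-\eta,\lambda_+])>0$.

LEMMA 5. *Let $0<\eta\le L/10$ and $d\ge C\sqrt{L/\eta}\,\ln\big(L/(\eta p(\eta))\big)$. For all $w,s\ge0$ there is a polynomial $\psi$ of degree at most $d$ with $\mathbb E\psi^2=w$, $\operatorname{Var}\psi\le s$ and*

$$\mathbb E[(\Lambda-m)\psi^2]\ge G(w,s)-5\eta w.$$

*Proof.* We may assume that $w=1$ and $0<s\le1$. We may also assume that $\nu$ has more than $d+1$ support points, since otherwise every $\psi$ is such a polynomial.

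Let $\tilde\nu$ be the Gauss quadrature rule for $\nu$ with $d+1$ nodes, and mark its quantities by a tilde. It has the same moments as $\nu$ up to order $2d+1$, and every function on its nodes is a polynomial of degree at most $d$. So the best value attained by such polynomials is $\tilde G(1,s)$. Moreover,

$$m+\tilde G(1,s)=\inf_{\lambda>\tilde\lambda_+}\Big\{\lambda-\frac{1-s}{\tilde S(\lambda)}\Big\}.\tag{3.1}$$

Indeed, let $\tilde p$ be the mass of the top node. By continuity, the equality case of (2.4) covers every $s\in(0,1-\tilde p)$. For $s\ge1-\tilde p$, both sides equal $\tilde\lambda_+$.

The node $\tilde\lambda_+$ is the maximum of $\mathbb E[\Lambda\psi^2]/\mathbb E\psi^2$ over polynomials of degree at most $d$. The Chebyshev polynomial of the interval $[\lambda_+-3L,\lambda_+-2\eta]$ is bounded by one there, and is at least $\frac12\exp(d\sqrt{\eta/L}/2)$ on $[\lambda_+-\eta,\lambda_+]$. Using it as $\psi$ gives $\tilde\lambda_+\ge\lambda_+-3\eta$.

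Let $\lambda>\tilde\lambda_+$ and $\lambda'=\lambda+4\eta$, so that $\lambda'\ge\lambda_++\eta$. Then $1/S(\lambda')$ is the minimum of $\mathbb E[(\lambda'-\Lambda)(1+\chi)^2]$ over functions $\chi$ of mean zero. The number $1/\tilde S(\lambda')$ is the same minimum over polynomials $\chi$ of degree at most $d$. This quadratic problem has condition number at most $1+2L/\eta$, and its error at $\chi=0$ is at most $L^2/\eta$. Its $d$th conjugate gradient iterate is a polynomial of degree at most $d$. Hence

$$1/\tilde S(\lambda)\le1/\tilde S(\lambda')\le1/S(\lambda')+\eta.$$

Applying (2.4) at $\lambda'$, we get $\lambda-(1-s)/\tilde S(\lambda)\ge m+G(1,s)-5\eta$. Now use (3.1). □

Fix $0<\varepsilon<L$. Let $k=\lceil4L/\varepsilon\rceil$ and $\eta=\varepsilon/10$, and let $d$ be the least degree allowed in Lemma 5. By Theorem 1 there is a weighted scheme of length $k$ with $W_j\le q_{j-1}$ and value at least $V-\varepsilon/2$.

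Let $\Gamma_j(\theta,x,z)$ be the quantile function of the law of $M_j$ given $\theta$ and $M_{j-1}=x$, evaluated at the normal distribution function of $z$. Define $\Gamma_0(\theta,z)$ in the same way from the law of $M_0$ given $\theta$. With independent standard normal $Z_0,\dots,Z_k$, also independent of $\theta$, put

$$\bar M_0=\Gamma_0(\theta,Z_0),\qquad\bar M_j=\Gamma_j(\theta,\bar M_{j-1},Z_j).$$

Then $\bar M$ is a martingale, and $(\theta,\bar M_j)$ has the law of $(\theta,M_j)$. A monotone coupling maximizes covariance, so $\bar a_j:=\mathbb E[\bar M_jZ_j]\ge|a_j|$.

The map $z\mapsto\Gamma_j(\theta,x,z)$ is nondecreasing with values in $[l,u]$. Let $\varphi_j(\,\cdot\,;\theta,x)$ be the convex conjugate of its primitive. This is our *barrier term*. It is convex and infinite outside $[l,u]$, though it need not be smooth. The number $\Gamma_j(\theta,x,z)$ minimizes $\varphi_j(y;\theta,x)-zy$ over $y$. Dang and Xu obtain their search direction from a problem of the same form, with the entropy barrier and $z=-\partial f/\partial x_i$.

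Finally, let $\psi_j$ be the polynomial of Lemma 5 for $(w_j,a_j^2)$, with its sign chosen so that $b_j:=\mathbb E\psi_j\ge0$. Put $\sigma_j=(\operatorname{Var}\psi_j)^{1/2}$ and $\rho_j=\sigma_j/\bar a_j\in[0,1]$, with $\rho_j=0$ if $\sigma_j=0$. In the steps below, $g$ and $g'$ always denote fresh standard normal vectors.

**Step 0:** Put $x_i^0=\Gamma_0(\theta_i,g_i)$, $K_0=\{0\}$ and $j=1$.

**Step 1:** Choose a unit vector $e_j\perp K_{j-1}$ with

$$e_j^\top x^{j-1}=\min\{b_j\sqrt n,\ \operatorname{dist}(x^{j-1},K_{j-1})\}.$$

Let $P$ be the orthogonal projection on $K_j'=K_{j-1}+\mathbb Re_j$.

**Step 2:** Compute $Ae_j,\dots,A^de_j$. Let $\zeta_j$ be the unit vector along $(I-P)\psi_j(A)e_j$. If that vector is zero, choose $\zeta_j\perp K_j'$ uniformly at random. Let $K_j$ be spanned by $K_j'$, these $d$ products and $\zeta_j$. Put

$$z^j=Pg+|g-Pg|\,\zeta_j,\qquad h^j=\rho_jz^j+\sqrt{1-\rho_j^2}\,g'.$$

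**Step 3:** Put $x_i^j=\Gamma_j(\theta_i,x_i^{j-1},h_i^j)$, so that $x^j$ solves

$$\min_{x\in B}\ \sum_{i=1}^n\varphi_j(x_i;\theta_i,x_i^{j-1})-(h^j)^\top x.$$

If $j=k$, return $x^k$. Otherwise increase $j$ by one and go to Step 1.

THEOREM 2. *Assume (A1) and (A2), and let $0<\varepsilon<L$. The method uses at most*

$$C\,(L/\varepsilon)^{3/2}\ln\frac{10L}{\varepsilon\,p(\varepsilon/10)}$$

*products. With probability tending to one, $f(x^k)\le-(V-\varepsilon)n$.*

*Proof.* The number of products is $kd$. Limits below are in probability. All the spaces $K_j$ have bounded dimension.

By Lemma 1, given the history before Step 2, the vector $\zeta_j$ is uniform on the unit sphere of $(K_j')^\perp$. Hence $z^j$ is exactly standard normal and independent of that history. The coordinates of the iterates are therefore independent copies of $\bar M$. The law of large numbers gives

$$|x^j|^2/n\to q_j,\qquad(z^j)^\top x^j/n\to\rho_j\bar a_j=\sigma_j,\qquad c^\top x^k/n\to\mathbb E[cX].\tag{3.2}$$

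Let $\chi$ be a fixed polynomial, and let $v\in K_{j-1}$ be a unit vector determined by the same history. Then

$$e_j^\top\chi(A)v\to0,\qquad e_j^\top\chi(A)e_j\to\mathbb E\chi(\Lambda).\tag{3.3}$$

Indeed, by Lemma 1 the laws of these quantities do not change if $e_j$ is replaced by a uniform unit vector of $K_{j-1}^\perp$ chosen independently of $A$. For such a vector both limits follow from $\|A\|\le L$ and the convergence of the spectrum.

By (3.3), the vector $\psi_j(A)e_j$ has a vanishing projection on $K_{j-1}$. Its coefficient along $e_j$ tends to $b_j$, and its squared norm tends to $w_j=b_j^2+\sigma_j^2$. Therefore

$$\psi_j(A)e_j=b_je_j+\sigma_j\zeta_j+o(1).\tag{3.4}$$

We show by induction that

$$\operatorname{Proj}_{K_j}x^j/\sqrt n=\sum_{i\le j}\psi_i(A)e_i+o(1).\tag{3.5}$$

This is trivial for $j=0$. If it holds for $j-1$, then

$$\operatorname{dist}(x^{j-1},K_{j-1})^2/n\to q_{j-1}-W_{j-1}\ge w_j\ge b_j^2,$$

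so $e_j^\top x^{j-1}/\sqrt n\to b_j$. We examine three orthogonal parts of $K_j$.

1. Given the history, $x^j-x^{j-1}$ has independent bounded coordinates of mean zero. Its projection on $K_j'$ thus has bounded mean square.
2. Since $z^j/\sqrt n=\zeta_j+o(1)$, (3.2) gives $\zeta_j^\top x^j/\sqrt n\to\sigma_j$.
3. Condition also on $\zeta_j$, $g$ and $g'$, which determine $x^j$. By the argument of Lemma 1, the remaining part of $K_j$ has a rotationally invariant law in $(K_j'+\mathbb R\zeta_j)^\perp$. The projection of $x^j$ on it therefore has bounded mean square.

Together with (3.4), these facts prove (3.5).

Let $e_{k+1}\perp K_k$ be a unit vector along the rest of $x^k$. Then

$$x^k/\sqrt n=\sum_{j\le k}\psi_j(A)e_j+\sqrt{q_k-W_k}\;e_{k+1}+o(1).$$

By (3.3), all cross terms in the quadratic form vanish in the limit, and

$$(x^k)^\top Ax^k/n\to\sum_j\mathbb E[\Lambda\psi_j^2]+m(q_k-W_k)=mq_k+\sum_j\mathbb E[(\Lambda-m)\psi_j^2].$$

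Hence $-f(x^k)/n$ converges to a limit that is at least $V-\varepsilon/2-5\eta/2>V-\varepsilon$. □

## 4. Optimality of the Method

We now extract a scheme from an arbitrary method. The difficulty is that the method may combine its answers in any way, and may choose the combination after seeing all of them. We deal with this by conditioning on its choice. The conditioning costs little relative entropy, and we repair its effect with the following inequality of Talagrand (1996). If a law on $\mathbb R^n$ has relative entropy $\mathcal H<\infty$ with respect to the standard normal law, then successive monotone rearrangement of the coordinates carries it to the standard normal law with mean squared displacement at most $2\mathcal H$.

THEOREM 3. *Assume (A1) and (A2). For every $\varepsilon>0$ there is $\delta>0$ such that every method with at most $\delta n$ products returns a point $x$ with*

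$$f(x)>-(V+\varepsilon)n$$

*with probability tending to one, uniformly over the methods.*

*Proof.* Let $\eta\in(0,1)$. We take $\delta$ small in terms of $\eta$ and $\nu$, and choose $\eta$ at the end. Condition on the $\theta_i$, whose empirical law converges to $\pi$. Suppose that, along a subsequence, some methods achieve $-f(x)/n\ge V+\varepsilon$ with probability bounded away from zero.

*1. A stronger oracle.* Cover the support of $\nu$ by a grid of mesh at most $\eta$ that avoids $\lambda_+$ and the atoms of $\nu$. Keep the right endpoints $\lambda_1<\dots<\lambda_T$ of the cells of positive mass, and put $\lambda_0=-\infty$. Then $\lambda_T>\lambda_+$. Each interval $(\lambda_{t-1},\lambda_t]$ has mass $p_t>0$, and all of this mass lies within $\eta$ of $\lambda_t$.

Let $E_t$ be the spectral subspace of $A$ for this interval, $n_t$ its dimension, and $P_t$ the projection on it. By (A1), $n_t/n\to p_t$. For large $n$, the $E_t$ form a uniformly random orthogonal decomposition of $\mathbb R^n$, and

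$$x^\top Ax\le\sum_t\lambda_t|P_tx|^2.\tag{4.1}$$

A *block query* $v$ returns $P_1v,\dots,P_Tv$. One product can be simulated by two block queries, as follows. We have $A=\sum_tO_tD_tO_t^\top$, where $D_t$ is a known diagonal matrix. Given the decomposition, the $O_t:\mathbb R^{n_t}\to E_t$ are independent uniform isometries, and we sample them only as far as needed. The first query gives the vectors $P_tv$. To apply $O_t^\top$, send the new component of $P_tv$ to a uniform direction in the unused part of $\mathbb R^{n_t}$. After multiplying by $D_t$, we need a uniform direction in the unused part of $E_t$ in order to apply $O_t$. It is obtained from $P_tg$, where a fresh normal vector $g$ is the second query.

The simulation preserves the joint law of $x$ and the $E_t$. From now on we use $A$ only through the right side of (4.1).

Let $K_j$ be the span of the first $j$ block answers. It is invariant under every $P_t$, and the action of $P_t$ on it is known. So we may assume that the $j$th query is a unit vector $e_j\perp K_{j-1}$. After a last query at $x$, we may also assume that there are exactly $k=2\lfloor\delta n\rfloor+1$ queries and that $x\in K_k$.

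*2. The law of the answers.* The proof of Lemma 1 applies to block queries. Given the past, the spaces $E_t\cap K_{j-1}^\perp$ thus form a uniform decomposition of $K_{j-1}^\perp$, with dimensions $n_t-j+1$. Put $p_t^j=|P_te_j|^2$. These variables are exponentially concentrated about $(n_t-j+1)/(n-T(j-1))$. For small $\delta$, with probability tending to one,

$$\big|\sqrt{p^j}-\sqrt p\,\big|\le\eta^2\quad\text{for all }j,\tag{4.2}$$

where square roots are taken componentwise.

The vectors $P_te_j/|P_te_j|$ form an orthonormal basis of the $j$th *block*, $K_j\cap K_{j-1}^\perp$. In this basis $e_j$ has coordinates $\sqrt{p^j}$. Complete $\sqrt{p^j}$ to an orthonormal basis of $\mathbb R^T$ by a fixed measurable rule. This gives a second basis $e_j,\zeta_{j1},\dots,\zeta_{j,T-1}$ of the block. Given the past, the $\zeta_{jt}$ form a uniform orthonormal frame orthogonal to $K_{j-1}$ and $e_j$.

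List the second bases in order. To each vector $\zeta$ attach

$$\xi=Pg+|g-Pg|\,\zeta,$$

where $g$ is a fresh normal vector and $P$ projects on the span of the preceding basis vectors. Let $\mathcal G_j$ be generated by the random numbers of the method, the first $j$ answers, and the vectors $g$ of the first $j$ blocks. Given $\mathcal G_{j-1}$, the vectors $\xi_{j1},\dots,\xi_{j,T-1}$ are independent and standard normal.

Let $\Xi$ and $\Upsilon$ be the matrices whose columns are all the $\xi$ and all the $\zeta$, respectively. Given the whole basis, the coordinates of the vectors $Pg$ form a matrix with at most $Tk$ rows and columns, whose entries are zero or independent standard normal. By Jensen's inequality and Gaussian concentration (Davidson and Szarek, 2001), its norm is at most $2\sqrt{Tk}+n^{1/4}$ with probability tending to one. Likewise, all the lengths $|g-Pg|$ are within $\sqrt{Tk}+n^{1/4}$ of $\sqrt n$. So for small $\delta$, with probability tending to one,

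$$\|\Xi/\sqrt n-\Upsilon\|\le\eta.\tag{4.3}$$

*3. The objective.* Let $b_j\in\mathbb R$ and $\alpha_j\in\mathbb R^{T-1}$ be the coordinates of $x/\sqrt n$ along $e_j$ and the $\zeta_{jt}$. Put $\hat s_j=|\alpha_j|^2$ and $\hat w_j=b_j^2+\hat s_j$. Let $y\in\mathbb R^T$ hold the coordinates of the same component in the first basis of the block. Then $|y|^2=\hat w_j$ and $y^\top\sqrt{p^j}=b_j$.

Let $\psi$ equal $y_t/\sqrt{p_t}$ on $(\lambda_{t-1},\lambda_t]$. Under (4.2),

$$\mathbb E\psi^2=\hat w_j,\qquad\operatorname{Var}\psi\le\hat s_j+2\eta^2\hat w_j,\qquad\sum_t\lambda_ty_t^2\le\mathbb E[\Lambda\psi^2]+\eta\hat w_j.$$

Sum over the blocks and use (4.1) and (2.3). With probability bounded away from zero, (4.3) holds together with

$$V+\varepsilon\le\frac{\frac12m|x|^2-c^\top x}{n}+\frac12\sum_jG(\hat w_j,\hat s_j)+(1+3L)\eta.\tag{4.4}$$

*4. Conditioning.* The vector $\omega=(b_j,\alpha_j)_{j\le k}$ lies in the unit ball of $\mathbb R^{Tk}$, which has an $\eta$-net of at most $(3/\eta)^{Tk}$ points. Hence there are a deterministic point $\omega^*=(b_j^*,\alpha_j^*)_{j\le k}$ of the ball and an event $\mathcal E\in\mathcal G_k$ with the following properties. On $\mathcal E$, both (4.3) and (4.4) hold and $|\omega-\omega^*|\le\eta$. Also, for small $\delta$ and large $n$,

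$$\ln\frac1{\mathbb P(\mathcal E)}\le Tk\ln(3/\eta)+O(1)\le\eta^2n/2.\tag{4.5}$$

Put $s_j=|\alpha_j^*|^2$ and $w_j=(b_j^*)^2+s_j$. For $s_j>0$, let $z^j=\sum_t\alpha_{jt}^*\xi_{jt}/\sqrt{s_j}$. This vector is standard normal given $\mathcal G_{j-1}$. On $\mathcal E$, the vector $\Xi^\top x/n$ is within $2\eta$ of $(\alpha_j^*)_j$, and therefore

$$\sum_{j:s_j>0}\big(x^\top z^j/n-\sqrt{s_j}\big)^2\le4\eta^2.\tag{4.6}$$

Let $\mathbb P'=\mathbb P(\,\cdot\mid\mathcal E)$, with expectation $\mathbb E'$. Its relative entropy with respect to $\mathbb P$ is the left side of (4.5). By the chain rule, this bounds the sum of the expected relative entropies of the conditional laws of $z^j$ given $\mathcal G_{j-1}$. Apply Talagrand's inequality to each of these laws. We obtain $\mathcal G_j$-measurable vectors $\tilde z^j$ that are standard normal given $\mathcal G_{j-1}$ under $\mathbb P'$, with

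$$\sum_{j:s_j>0}\mathbb E'|z^j-\tilde z^j|^2\le\eta^2n.\tag{4.7}$$

When $s_j=0$, adjoin an independent standard normal vector $\tilde z^j$ at time $j$.

*5. The scheme.* Work under $\mathbb P'$. Choose an index $i$ uniformly and independently, and put

$$\mathcal F_j=\sigma(\mathcal G_j,i),\qquad Z_j=\tilde z_i^j,\qquad X=x_i,\qquad\theta=\theta_i.$$

This is a scheme, except that $\theta$ has the empirical law in place of $\pi$. Its coefficients are $a_j=\mathbb E'[x^\top\tilde z^j]/n$. By (4.6) and (4.7), the vector $(a_j)$ is within $3\eta$ of $(\sqrt{s_j})$.

To bound $q_{j-1}$ from below, consider

$$y^j=\sum_{h\le j}b_h^*e_h+\sum_{h<j}\sum_t\alpha_{ht}^*\zeta_{ht}.$$

This vector is $\mathcal G_{j-1}$-measurable, because $e_j$ is chosen before the $j$th answer. It satisfies $|y^j|^2=W_j-s_j$. Hence

$$|y^j|^2-\eta|y^j|\le\mathbb E'[x^\top y^j]/\sqrt n=\mathbb E'\big[\mathbb E'[x\mid\mathcal G_{j-1}]^\top y^j\big]/\sqrt n\le\sqrt{q_{j-1}}\,|y^j|,$$

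so that $\sqrt{W_j-s_j}\le\sqrt{q_{j-1}}+\eta$.

Using extra randomness at time zero, couple $\theta$ with a triple of law $\pi$ at $L^2$ distance $o(1)$, and project $X$ on the new interval. We now have a scheme. The variable $X$ has moved by $o(1)$ in $L^2$. So $H$ and every $\sqrt{q_j}$ change by $o(1)$, uniformly in $j$. By Bessel's inequality, the vector $(a_j)$ also changes by $o(1)$. For large $n$ we conclude that

$$\sum_j|a_j^2-s_j|\le8\eta,\qquad W_j\le q_{j-1}+s_j+4\eta\le q_{j-1}+a_j^2+12\eta.$$

After trimming by $12\eta$, Lemma 4 applies and gives

$$H+\tfrac12\sum_jG(w_j,a_j^2)\le V+12L\eta.\tag{4.8}$$

On $\mathcal E$ we have $\sum_j|\hat w_j-w_j|\le2\eta$ and $\sum_j|\hat s_j-a_j^2|\le10\eta$. Take the expectation of (4.4) under $\mathbb P'$, and use (2.3) and (4.8). This yields

$$V+\varepsilon\le V+C(1+L)\sqrt\eta+o(1),$$

which is false for small $\eta$. □

The simulation in the first part of the proof works with any function of $D_t$ in place of $D_t$. So Theorem 3 remains true if a query may apply any function of $Q$, for instance by solving a shifted linear system exactly.

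## 5. Examples

The equality case of (2.4) gives $G$ from the Stieltjes transform of $\nu$. Since $G(w,s)=G(w,w)$ for $s\ge w$, we state the formulas for $s\le w$.

EXAMPLE 1. Let $A$ belong to the Gaussian orthogonal ensemble, with limiting spectrum $[-2,2]$. Then $m=0$ and $G(w,s)=2\sqrt{ws}$.

Take $B=[-1,1]^n$ and $c=0$. Formula (2.5) gives $U_1=\sqrt{2/\pi}\approx0.798$. The optimal value divided by $n$ converges to $-P_*$, where $P_*\approx0.763$ is the Parisi constant, so $V\le P_*$ by Theorem 2. The iteration of Montanari (2019), whose hypothesis is verified by Lopatto (2026), finds a point of $B$ within $\varepsilon n$ of the optimal value with a bounded number of products. Theorem 3 then gives $V\ge P_*$. Hence $V=P_*$, and the method of Section 3 comes within $\varepsilon n$ of the global minimum with $O(\varepsilon^{-3/2}\ln(1/\varepsilon))$ products.

EXAMPLE 2. Let $Q=-YY^\top/n$, where $Y$ is an $n\times\lfloor\kappa n\rfloor$ standard normal matrix, and let $B=[0,1]^n$. This is a Gaussian version of the concave test problem in Example 2 of Dang and Xu. Here

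$$m=\kappa,\qquad G(w,s)=s+2\sqrt{\kappa ws}.$$

With these data, (2.5) gives the exact asymptotic value that can be reached with $o(n)$ products. Since $p(\eta)$ is of order $\eta^{3/2}$, it is reached within $\varepsilon n$ with $O(\varepsilon^{-3/2}\ln(1/\varepsilon))$ products. We do not decide here whether it equals the global minimum.

EXAMPLE 3. Let $A$ be the orthogonal projection on a uniformly random subspace of codimension $\lfloor\kappa n\rfloor$. Let $B=[-1,1]^n$ and $c=0$. Then $f$ is concave. Almost surely every diagonal entry of $Q$ is negative, as the local convergence theory of Dang and Xu requires.

THEOREM 4. *There is an absolute constant $c_0>0$ such that the following holds in Example 3 for every sufficiently small $\kappa>0$. With probability tending to one,*

$$\min_Bf\le-\frac n2\big(1-4^{-1/\kappa}\big),\qquad\text{whereas}\qquad V\le\frac12\Big(1-\frac{c_0\kappa^2}{\ln(1/\kappa)}\Big).$$

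*Proof.* Write the subspace as the kernel of a standard normal $\lfloor\kappa n\rfloor\times n$ matrix $Y$. Abbe et al. (2021) prove that if $\mathbb P(|Z|\le t)>2^{-1/\kappa}$, then with probability tending to one some $x\in\{-1,1\}^n$ satisfies $\|Yx\|_\infty\le t\sqrt n$. For small $\kappa$ we may take $t=3\cdot2^{-1/\kappa}$. Also, with probability tending to one, the least singular value of $Y$ is at least $\sqrt n/2$. Then

$$|x-Ax|^2\le4\kappa t^2n\le4^{-1/\kappa}n,$$

which gives the first inequality.

For the second, note that $\nu=\kappa\delta_0+(1-\kappa)\delta_1$ and $m=1-\kappa$. Thus $\kappa w-G(w,s)$ is the minimum of $\|\psi1_{\Lambda=0}\|_2^2$ over the functions in (2.2). Since $\|\psi1_{\Lambda=0}\|_2\ge\sqrt\kappa\,|\mathbb E\psi|-\sqrt{\operatorname{Var}\psi}$, we get

$$\kappa w-G(w,s)\ge\max\{0,\ \kappa w/2-2s\}.$$

Take a weighted scheme admissible for $V_k$, and write its value as $\frac12(1-\Delta)$. Then

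$$\Delta=(1-q_k)+\kappa(q_k-W_k)+\sum_j\big(\kappa w_j-G(w_j,a_j^2)\big).$$

Let $0<\tau<1$. If $q_k<1-\tau$, then $\Delta\ge\tau$. Otherwise let $i\ge0$ be the first index with $q_i\ge1-\tau$. Then $W_i\le1-\tau$, and

$$\Delta\ge\frac\kappa2(1-W_i)-2\sum_{j>i}a_j^2\ge\frac{\kappa\tau}2-2\sum_{j>i}a_j^2.$$

Merging the steps after $i$ shows that $(\sum_{j>i}a_j^2)^{1/2}=\mathbb E[(X-M_i)Z]$ for a standard normal $Z$. Since $|X|\le1$, we have $|X-M_i|\le2$ and, by convexity, $\mathbb E|X-M_i|\le\mathbb E(1-M_i^2)\le\tau$. Splitting the expectation at $|Z|=\sqrt{2\ln(1/\tau)}$ gives

$$\mathbb E[(X-M_i)Z]\le\tau\big(\sqrt{2\ln(1/\tau)}+2\big).$$

Choose $\tau=4c_0\kappa/\ln(1/\kappa)$ with $c_0$ small. In both cases $\Delta\ge\kappa\tau/4$. Since $V_k\to V$, the theorem follows. □

By Theorems 3 and 4, for small $\kappa$ every method with at most $\delta n$ products misses the global minimum of these problems by a constant fraction, for some $\delta>0$. In particular, this holds for the barrier function method of Dang and Xu during its first $\delta n-1$ iterations, whatever the cooling schedule and line search.

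## 6. Conclusions

Under assumptions (A1) and (A2), we have found the exact asymptotic value that can be reached in a box-constrained quadratic program with $o(n)$ products with the Hessian. It is given by (2.5), and a barrier iteration approaches it with a number of products independent of the dimension. It equals the global minimum for the Gaussian orthogonal ensemble on the cube with no linear term, and it falls short for some concave problems. The behavior observed by Dang and Xu therefore cannot hold for all random instances, unless the number of iterations grows at least linearly in $n$.

Two questions remain. One is whether $V$ also limits polynomial-time methods that read all of $Q$. The other is how close the entropy barrier itself comes to $V$.
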